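\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\DD}{\mathcal D}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\GVI}{\mathrm{GVI}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Persistent loss of H\"older stability in uniquely solvable weakly homogeneous generalized variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bai, Huang and Zheng proved unique solvability of weakly homogeneous generalized variational inequalities with strict monotonicity in place of strong monotonicity. For an ordinary monotone variational inequality, an arbitrarily small Tikhonov term restores Lipschitz dependence on the constant term. We show that for pairs of mappings, smooth regularization cannot restore even a dimension-free H\"older exponent. For all integers $D\ge1$ and $n\ge5\binom{D+5}{5}$ there is a polynomial pair on $\R^n$ that satisfies their hypotheses and has the following property. For every $C^D$ pair that is $C^1$-close to it, and every nonempty closed convex constraint set, the solutions fail to be $1/D$-H\"older in the constant terms near some value of those terms. A homogeneous version withstands arbitrary polynomial lower-order terms. In the first example, the common kernel of the two Jacobians has dimension at most five. If this dimension is at most three, or if $n\le4$, then every globally strictly monotone polynomial pair is a $C^1$ limit, on bounded sets, of strongly monotone ones. The number three is sharp for every $n\ge6$.

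\medskip\noindent{\bf Key words:} Generalized variational inequality, Weakly homogeneous mapping, Strictly monotone pair, H\"older stability, Regularization, Diffeomorphism group.

\medskip\noindent{\bf Mathematics Subject Classifications (2020):} 90C33, 90C31, 57R50.
\end{abstract}

\section{Introduction}

Strong monotonicity gives a variational inequality (VI) a unique solution that depends in a Lipschitz way on the constant term. Strict monotonicity keeps the uniqueness but loses the estimate. This loss is easy to repair: if $f$ is monotone, then $f+\varepsilon\,\id$ is strongly monotone. Tikhonov regularization rests on this observation (see \cite{FP}).

A generalized variational inequality (GVI) involves a pair $(f,g)$ of mappings. Pang and Yao \cite{PY} proved unique solvability for strongly monotone pairs under conditions on $g$. Building on the work of Gowda and Sossa \cite{GS}, Bai, Huang and Zheng \cite{BHZ} studied weakly homogeneous pairs. They pointed out that many such pairs are not strongly monotone, and showed that strict monotonicity suffices under conditions on $g$ and on the leading terms. They left error bounds and stability for future work. Monotone pairs have since been used in proximal methods as well \cite{LMT}. For polynomial complementarity problems with two mappings, Pham and Nguyen \cite{PN} obtained H\"older error bounds with explicit exponents.

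A single problem with a small H\"older exponent is easy to find: take $f(x)=g(x)=x^{2j+1}$ on $\R$. But this example disappears when $\varepsilon x$ is added to both mappings. So one may hope that the uniqueness theorems of \cite{BHZ} can be improved to Lipschitz stability, or to some universal H\"older exponent, on a dense set of the pairs that they cover. We show that they cannot. There are three results. In stating them, we call the largest dimension of $\ker f'(x)\cap\ker g'(x)$ the \emph{defect} of the pair.

\begin{itemize}
\item For $n\ge5\binom{D+5}{5}$ we construct a polynomial pair of defect five, satisfying the hypotheses of \cite{BHZ}, such that no $C^D$ pair in a $C^1$-neighborhood of it is $1/D$-H\"older stable at all points. This holds for every constraint set. Thus the exponent that a small smooth regularization can guarantee is $O(n^{-1/5})$. For a second, homogeneous pair, the conclusion survives small changes of the leading forms together with arbitrary polynomial lower-order terms (Theorem \ref{main}).
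\item For every $n\ge6$ we construct such a polynomial pair of defect four for which no nearby $C^1$ pair is Lipschitz stable at all points. For nearby $C^3$ pairs, every exponent above $1/3$ fails (Theorem \ref{four}).
\item If the defect is at most three, or if $n\le4$, then every polynomial pair that is strictly monotone on $\R^n$ is a $C^1$ limit, on bounded sets, of strongly monotone polynomial pairs, whose degrees may grow (Theorem \ref{positive}).
\end{itemize}

The idea that groups of diffeomorphisms obstruct the smoothing of homeomorphisms, one stratum at a time, is due to Munkres \cite{Mu}. We use its parametrized form, due to Morlet and to Burghelea and Lashof \cite{BL}, and the families of diffeomorphisms found by Watanabe \cite{W5,W4}. Smoothing theory by itself shows only that some singular point must remain. Our main step is a lower bound on how degenerate it must be. A family of homeomorphisms with H\"older inverses is determined up to homotopy by finitely many Taylor coefficients, so it cannot carry homology of high degree. We know of no earlier lower bound of this kind. The third result rests on $C^1$ approximation of polynomial homeomorphisms by diffeomorphisms. The recent approximation theorem \cite{OA} for Sobolev homeomorphisms in $\R^3$ is related, but it concerns $W^{1,p}$ with finite $p$.

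Sect.~\ref{s2} contains the definitions and the topological results that we quote. Sect.~\ref{s3} proves the obstruction for families with H\"older inverses. Sect.~\ref{s4} turns it into polynomial GVIs, and Sect.~\ref{s5} treats small defects. Sect.~\ref{s6} draws consequences for some subclasses, and Sect.~\ref{s7} lists what remains open.

\section{Preliminary}\label{s2}

We write $B_R$ for the closed ball of radius $R$ about the origin, and $B^r$, $S^{r-1}$ for the unit ball and sphere of $\R^r$. Smooth means $C^\infty$. The space $C^D(\R^k,\R^k)$ carries the topology of locally uniform convergence of derivatives up to order $D$, and $\|F\|_{C^1(B)}:=\max_B(\|F\|+\|F'\|)$. For a square matrix, $A\succ0$ means $\langle Av,v\rangle>0$ for all $v\ne0$.

Two elementary facts are used repeatedly. A proper, locally injective, continuous self-map of $\R^k$ is a covering, hence a homeomorphism. The derivative of $z\mapsto\|z\|^{2j}z$ is symmetric, with eigenvalues between $\|z\|^{2j}$ and $(2j+1)\|z\|^{2j}$.

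\subsection{Generalized variational inequalities and their stability}

Let $f,g:\R^n\to\R^n$ be continuous. Throughout, $K\subseteq\R^n$ is nonempty, closed and convex. The problem $\GVI(f,g,K)$ asks for an $x$ with
$$g(x)\in K,\qquad\langle f(x),z-g(x)\rangle\ge0\quad\forall z\in K.$$
Its solution set is $\SOL(f,g,K)$. When two points $x,x'$ are given, we write $\Delta x=x-x'$, $\Delta f=f(x)-f(x')$, and so on. A nonconstant polynomial mapping $f$ is weakly homogeneous, and its leading term $f^\infty$ is its homogeneous part of highest degree.

\begin{definition}
The pair $(f,g)$ is \emph{strictly monotone} if $\langle\Delta f,\Delta g\rangle>0$ for all $x\ne x'$ in $\R^n$. It is \emph{strongly monotone} if $\langle\Delta f,\Delta g\rangle\ge c\|\Delta x\|^2$ on $\R^n$ for some $c>0$. It is \emph{admissible} if it is polynomial and strictly monotone, $g$ is bijective, and $\langle f^\infty(x),g^\infty(x)\rangle>0$ for $x\neq0$. The \emph{defect} of a $C^1$ pair is $\max_x\dim(\ker f'(x)\cap\ker g'(x))$.
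\end{definition}

The following is a special case of the results in \cite[Sect.~4]{BHZ}.

\begin{theorem}[\cite{BHZ}]
If $(f,g)$ is admissible, then $\GVI(f+p,g+q,K)$ has exactly one solution for every $K$ and all $p,q\in\R^n$.
\end{theorem}

\begin{definition}
Let $0<\alpha\le1$ and $\Gamma:=\{(x,p,q)\mid x\in\SOL(f+p,g+q,K)\}$. We call $\GVI(f,g,K)$ \emph{$\alpha$-stable at $\bar x$} if, for every $(\bar x,\bar p,\bar q)\in\Gamma$, there is a constant $c$ such that
$$\|x-x'\|\le c\,(\|p-p'\|+\|q-q'\|)^\alpha$$
for all $(x,p,q),(x',p',q')\in\Gamma$ near $(\bar x,\bar p,\bar q)$. For $\beta\ge1$, a mapping $F$ is \emph{$\beta$-regular at $\bar x$} if $\|\Delta F\|\ge c\|\Delta x\|^\beta$ for some $c>0$ and all $x,x'$ near $\bar x$.
\end{definition}

\begin{lemma}\label{reduce}
{\rm(i)} If $(f,g)$ is a strongly monotone $C^1$ pair, then $\GVI(f,g,K)$ is $1$-stable at every point.

{\rm(ii)} Let $E$ be the orthogonal projector onto the span of $K-K$. If $\GVI(f,g,K)$ is $\alpha$-stable at $\bar x$, then $F:=Ef+(I-E)g$ is $1/\alpha$-regular at $\bar x$.
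\end{lemma}

\begin{proof}
(i) Any two points of $\Gamma$ satisfy $\langle\Delta f+\Delta p,\Delta g+\Delta q\rangle\le0$. Put $e=\|\Delta p\|+\|\Delta q\|$, and let $\Lambda$ be a local Lipschitz constant of $f$ and $g$. Then $c\|\Delta x\|^2\le\Lambda e\|\Delta x\|+e^2$, so $\|\Delta x\|=O(e)$.

(ii) Fix $z$ in the relative interior of $K$, and put
$$p(x)=-Ef(x),\qquad q(x)=z-Eg(\bar x)-(I-E)g(x).$$
For $x$ near $\bar x$ we have $g(x)+q(x)=z+E(g(x)-g(\bar x))\in K$, and $f(x)+p(x)$ is orthogonal to $K-K$. Hence $(x,p(x),q(x))\in\Gamma$. The claim follows from $\|\Delta p\|+\|\Delta q\|\le2\|\Delta F\|$.
\end{proof}

\subsection{Groups of diffeomorphisms}

Let $\DD_k$ be the group of smooth diffeomorphisms of $\R^k$ that equal the identity outside $B_1$, with the $C^\infty$ topology. Let $G_k$ be the topological group of all homeomorphisms of $\R^k$, with the compact-open topology. It contains the linear group $GL_k$. Homotopy groups are based at the identity. The next four lemmas are quoted results.

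\begin{lemma}[\cite{Sm,Ha,Ce}]\label{low}
For $k\le3$, the group $\DD_k$ is contractible, and every smoothly embedded $(k-1)$-sphere in $\R^k$ bounds a smooth ball. For $k\le4$, every diffeomorphism of $S^{k-1}$ extends to a diffeomorphism of $B^k$.
\end{lemma}

\begin{lemma}[Watanabe]\label{wat}
{\rm(i)} For every even $r\ge4$, the group $\pi_{r-1}(\DD_5)$ has an element of infinite order \cite{W5}.
{\rm(ii)} So does $\pi_1(\DD_4)$ \cite{W4}.
\end{lemma}

See also \cite[Theorem 1.1]{BW}. Part (i) is stated there as a surjection, for $j\ge2$, from $\pi_{2j-1}(\DD_5)\otimes\Q$ onto the space of connected trivalent graphs with $2j$ vertices modulo the antisymmetry and IHX relations. This space is nonzero. Indeed, the $\mathfrak{so}_3$ weight of a planar graph is a nonzero multiple of its number of edge $3$-colorings \cite{BN}, and a $2j$-cycle with alternate edges doubled has such a coloring. Part (ii) is needed only for Theorem \ref{four}.

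Let $r\ge2$, and let $\gamma:S^{r-1}\to\DD_k$ be a based map. An \emph{extension} of $\gamma$ is a continuous family $v_t\in G_k$, $t\in B^r$, equal to the identity outside one fixed ball, with $v_t=\gamma_t$ for $t\in S^{r-1}$. By the Alexander trick, an extension exists and is unique up to homotopy. Its topological derivative is
\begin{equation}\label{tau}
B^r\times\R^k\to G_k,\qquad(t,y)\mapsto\big[w\mapsto v_t(y+w)-v_t(y)\big].
\end{equation}
It tends to the identity as $\|y\|\to\infty$. After adding the sphere at infinity to $\R^k$, it is defined on a closed $(r+k)$-cell, and its boundary values are smooth diffeomorphisms $\varphi$ fixing $0$. Attach a collar along which each such $\varphi$ is deformed to $\varphi'(0)$ through $\varphi(s\,\cdot)/s$, $0<s\le1$. The result is a map
$$\tau_v:(B^{r+k},S^{r+k-1})\to(G_k,GL_k).$$

\begin{lemma}[Morlet's theorem; {\cite[Sect.~4]{BL}, \cite[Essay V]{KS}}]\label{morlet}
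For $k\ge5$, the assignment $[\gamma]\mapsto[\tau_v]$ is an isomorphism $\pi_{r-1}(\DD_k)\to\pi_{r+k}(G_k,GL_k)$.
\end{lemma}

\begin{lemma}\label{group}
{\rm(i)} Every neighborhood $U$ of the identity in $G_k$ contains a neighborhood of the identity that is contractible in $U$ \cite{Ki}.

{\rm(ii)} For $m\ge1$, the Hurewicz map $\pi_m(G_k)\otimes\Q\to H_m(G_k;\Q)$ is injective, as it is for every topological group \cite[Appendix]{MM}.
\end{lemma}

\section{Discussions of families with H\"older inverses}\label{s3}

From now on $D\ge1$ is an integer, and
$$L(k,D):=k\left(\binom{D+k}{k}-1\right).$$
This is the dimension of the space of polynomial self-maps of $\R^k$ that have degree at most $D$ and vanish at $0$. The next lemma combines two classical ideas. One is that an inequality of \L ojasiewicz type makes a jet sufficient \cite{Ku}. The other is the extension of maps into a locally contractible space, skeleton by skeleton.

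\begin{lemma}\label{jets}
Let $X$ be a compact metric space, and let $x\mapsto\phi_x$ be continuous from $X$ to $C^D(\R^k,\R^k)$. Suppose that each $\phi_x$ is a homeomorphism fixing $0$, and that for some $c,\rho_0>0$,
\begin{equation}\label{hol}
\|\phi_x(w)-\phi_x(w')\|\ge c\|w-w'\|^D\qquad(x\in X,\ w,w'\in B_{\rho_0}).
\end{equation}
Then $\phi:X\to G_k$ is homotopic to a map that factors through a finite polyhedron of dimension at most $L:=L(k,D)$.
\end{lemma}

\begin{proof}
Put $U_{L+1}=G_k$. By Lemma \ref{group}(i), choose successively neighborhoods $U_L\supseteq\dots\supseteq U_0$ of the identity such that $U_jU_j$ is contained in $U_{j+1}$ and is contractible there. Choose $R>0$ and $0<\epsilon\le1$ such that $U_0$ contains every $\varphi\in G_k$ with $\|\varphi(w)-w\|<\epsilon$ on $B_R$. Let $J_x\in\R^L$ be the Taylor polynomial of $\phi_x$ of order $D$ at $0$. It is continuous in $x$.

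By compactness, $\phi_x(w)-J_x(w)=o(\|w\|^D)$ uniformly in $x$. So we can fix $0<\rho\le\rho_0/(R+1)$ such that this remainder has norm less than $\frac13c(\rho\epsilon)^D$ on $B_{\rho R}$. There is then a $\delta>0$ such that $\|J_x-J_{x'}\|\le3\delta$ implies
$$\|\phi_{x'}(\rho w)-\phi_x(\rho w)\|<c(\rho\epsilon)^D\qquad(w\in B_R).$$
By \eqref{hol}, the homeomorphism $\phi_x$ maps the sphere of radius $\rho\epsilon$ about $\rho w$ outside the open ball of radius $c(\rho\epsilon)^D$ about $\phi_x(\rho w)$. That ball is connected, so it lies in the image of the inside of the sphere. With $\psi_x:=\phi_x(\rho\,\cdot)$, this gives
\begin{equation}\label{close}
\|J_x-J_{x'}\|\le3\delta\quad\Longrightarrow\quad\psi_x^{-1}\psi_{x'}\in U_0.
\end{equation}

Triangulate $\R^L$ with mesh at most $\delta$, and let $Y$ be the union of the closed simplices that meet $J(X)$. For each vertex $a$ of $Y$, choose $x_a$ with $\|J_{x_a}-a\|\le\delta$, and put $\Psi(a)=\psi_{x_a}$. By \eqref{close}, $\Psi(b)\in\Psi(a)U_0$ whenever $a$ and $b$ are vertices of one simplex.

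We extend $\Psi$ over $Y$ so that each $j$-simplex is mapped into $\Psi(a)U_j$ for one of its vertices $a$. Suppose that this has been done on the $j$-skeleton. Then the boundary of a $(j+1)$-simplex with vertex $a$ is mapped into $\Psi(a)U_0U_j$. This set is contractible in $\Psi(a)U_{j+1}$, so the extension continues.

Finally, \eqref{close} gives $\psi_x^{-1}\Psi(J_x)\in U_0U_L$ for every $x$, and this set can be contracted to the identity in $G_k$. Hence $\Psi\circ J$ is homotopic to $\psi$. Moving $\rho$ to $1$ shows that $\psi$ is homotopic to $\phi$.
\end{proof}

\begin{definition}
A \emph{$D$-filling} of $\gamma:S^{r-1}\to\DD_k$ is an extension $v$ such that $t\mapsto v_t$ is continuous into $C^D(\R^k,\R^k)$ and, for some $c,\rho>0$,
\begin{equation}\label{fill}
\|v_t(z)-v_t(z')\|\ge c\|z-z'\|^D\qquad(t\in B^r,\ \|z-z'\|\le\rho).
\end{equation}
\end{definition}

\begin{proposition}\label{nofill}
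Let $[\gamma]\in\pi_{r-1}(\DD_k)$ have infinite order.

{\rm(i)} The map $\gamma$ has no $1$-filling.

{\rm(ii)} If $k=5$ and $r+5>L(5,D)$, then $\gamma$ has no $D$-filling.
\end{proposition}

\begin{proof}
(i) A $1$-filling is a compact family of $C^1$ diffeomorphisms. Convolution with a narrow radial mollifier turns it into a continuous family of smooth diffeomorphisms, equal to the identity outside a fixed ball. Straight segments join its boundary values to $\gamma$ through such diffeomorphisms. Conjugating by a dilation, we get $[\gamma]=0$ in $\pi_{r-1}(\DD_k)$, a contradiction.

(ii) Let $v$ be a $D$-filling, and put $m=r+5$. By Lemma \ref{morlet}, $[\tau_v]$ has infinite order in $\pi_m(G_5,GL_5)$. The family $\tau_v$ satisfies the hypotheses of Lemma \ref{jets}. On the part \eqref{tau} this follows from \eqref{fill}. On the collar we have a compact family of smooth diffeomorphisms, which satisfies \eqref{hol} even with exponent one.

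Since $m-1\ge25$ and the rational homotopy of $SO(5)$ lies in degrees $3$ and $7$, the group $\pi_{m-1}(GL_5)$ is finite. Let $N$ be its order. Compose $\tau_v$ with a based self-map of $(B^m,S^{m-1})$ of degree $N$. The boundary values are now null-homotopic in $GL_5$, so we may attach an $m$-ball of linear maps. This gives $\phi:S^m\to G_5$, which again satisfies the hypotheses of Lemma \ref{jets}.

The image of $[\phi]$ in $\pi_m(G_5,GL_5)$ is $N[\tau_v]$, so $[\phi]$ has infinite order. By Lemma \ref{group}(ii), $\phi$ is nonzero on $H_m(\,\cdot\,;\Q)$. By Lemma \ref{jets}, it factors up to homotopy through a polyhedron of dimension less than $m$. This is a contradiction.
\end{proof}

\section{Instability derived from families of diffeomorphisms}\label{s4}

We first realize a family of diffeomorphisms by a polynomial. For $\gamma:S^{r-1}\to\DD_k$, let $\eta_\gamma\in(0,1]$ be the least singular value of any of the matrices $\gamma_\theta'(z)$. Every matrix at distance less than $\eta_\gamma$ from one of them is invertible.

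\begin{lemma}\label{poly}
Let $r\ge2$ be even, and let $\omega\in\pi_{r-1}(\DD_k)$. There are a representative $\gamma$ of $2\omega$, an integer $M\ge1$, numbers $\epsilon_0,\mu>0$ and a polynomial mapping $u:\R^r\times\R^k\to\R^k$ with these properties.

{\rm(i)} The leading term of $u(t,y)$ is $\epsilon_0\|y\|^{2M}y$.

{\rm(ii)} Each $u(t,\cdot)$ is a bijection of $\R^k$, and $\partial_yu(0,0)=0$.

{\rm(iii)} The mappings $U_t(z):=\mu\,u(t,z/10)$ satisfy
\begin{align}
U_t'(z)&\succ0&&(\|t\|\le\tfrac13,\ 1\le\|z\|\le3),\label{A}\\
\|U_t'(z)-\gamma_{3t}'(z)\|&<\eta_\gamma&&(\|t\|=\tfrac13,\ \|z\|\le1).\label{B}
\end{align}
\end{lemma}

\begin{proof}
Let $e$ be the base point of $S^{r-1}$. The map $\theta\mapsto2\langle\theta,e\rangle\theta-e$ is even, fixes $e$, and has degree $1+(-1)^r=2$. Composing it with a representative of $\omega$ gives a representative of $2\omega$ with $\gamma_{-\theta}=\gamma_\theta$. Write $\eta=\eta_\gamma$.

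By the Weierstrass theorem there is a polynomial $P(\theta,z)$ with $\|\partial_zP(\theta,z)-\gamma'_\theta(z)\|<\eta/3$ on $S^{r-1}\times B_3$. Averaging over $\pm\theta$, we may take $P$ even in $\theta$. Put
$$Q(\theta,z):=P(\theta,z)+(\|z\|^2/4)^Nz.$$
For all large $N$ and all $\theta\in S^{r-1}$,
\begin{equation}\label{Q}
\|\partial_zQ-\gamma_\theta'\|<2\eta/3\ \text{ on }B_1,\qquad\partial_zQ\succ0\ \text{ for }\|z\|\ge1.
\end{equation}
Indeed, on $B_1$ the added term has derivative of norm at most $(2N+1)4^{-N}$. For $1\le\|z\|\le3$ we have $\gamma'_\theta=I$, so $\partial_zP\succ0$. For $\|z\|\ge3$ and large $N$, $(\|z\|^2/4)^N$ exceeds $\|\partial_zP\|$.

Let $\lambda(t)=\|t\|^2/(1+\|t\|^2)$, and for $t\ne0$ put
$$u_0(t,y):=\|t\|^{4N+2}\,Q\big(t/\|t\|,\ y/\lambda(t)\big).$$
A monomial $\theta^az^b$ of $P$ contributes $\|t\|^{4N+2-|a|-2|b|}\,t^a(1+\|t\|^2)^{|b|}y^b$. Since $|a|$ is even, for large $N$ this is a polynomial that vanishes at $t=0$. The last term of $Q$ contributes $4^{-N}(1+\|t\|^2)^{2N+1}\|y\|^{2N}y$. Thus $u_0$ is a polynomial. Choose $M$ with $2M+1>\deg u_0$, and set
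$$u:=u_0+\epsilon_0\|y\|^{2M}y,\qquad\epsilon_0:=\frac{\eta}{3(2M+1)},\qquad\mu:=3^{4N+2}.$$
Then (i) holds. For $t\ne0$ and $\theta=t/\|t\|$,
$$\|t\|^{-4N-2}u(t,\lambda(t)z)=Q(\theta,z)+\epsilon_0\,\frac{\lambda(t)^{2M+1}}{\|t\|^{4N+2}}\,\|z\|^{2M}z.$$
The fraction lies in $(0,1]$, since $M>N$ and $\lambda(t)\le\min\{1,\|t\|^2\}$. By \eqref{Q}, the $z$-derivative of this mapping is at distance less than $\eta$ from $\gamma'_\theta$ on $B_1$, and is $\succ0$ for $\|z\|\ge1$. So $u(t,\cdot)$ is a local diffeomorphism. It is proper by (i), hence bijective. For $t=0$ we have $u(0,y)=(4^{-N}\|y\|^{2N}+\epsilon_0\|y\|^{2M})y$. This mapping is bijective, and its derivative is zero at $0$ and $\succ0$ elsewhere. We have proved (ii). Property (iii) follows because $\lambda(t)\le1/10$ for $\|t\|\le1/3$, with equality for $\|t\|=1/3$.
\end{proof}

For $n\ge r+k$, write $x=(\xi,y)\in\R^{n-k}\times\R^k$, and let $t$ consist of the first $r$ coordinates of $\xi$. With $d:=2M+1$, define
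\begin{equation}\label{h}
h(\xi,y):=\big((1+\|\xi\|^{2M})\xi,\ u(t,y)\big),\qquad h^\sharp(x_0,x):=\big(x_0^d,\ x_0^d\,h(x/x_0)\big).
\end{equation}
Both $h$ and its leading term $h^\infty=(\|\xi\|^{2M}\xi,\ \epsilon_0\|y\|^{2M}y)$ are bijections of $\R^n$. The mapping $h^\sharp$ is a homogeneous polynomial of odd degree $d$, with $h^\sharp(0,x)=(0,h^\infty(x))$, so it is a bijection of $\R^{n+1}$. It follows that \emph{the pairs $(h,h)$ and $(h^\sharp,h^\sharp)$ are admissible, and $(h,h)$ has defect $k$.}

\begin{proposition}\label{persist}
Suppose that the map $\gamma$ of Lemma \ref{poly} has no $D$-filling. Let $(h_*,B)$ be either $(h,B_{1/2})$ or $(h^\sharp,(1,0)+B_{1/2})$. Then there is an $\varepsilon>0$ such that every $C^D$ mapping $F$ with $\|F-h_*\|_{C^1(B)}<2\varepsilon$ fails to be $D$-regular at some point of $B$.
\end{proposition}

\begin{proof}
Suppose that $F$ is $C^1$-close to $h_*$ and is $D$-regular at every point of $B$. We build a $D$-filling of $\gamma$.

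\emph{Step 1: extracting a family from $F$.} In both cases $h_*(\zeta,y)=(A(\zeta),\bar u(\zeta,y))$, where $\zeta$ is $\xi$ or $(x_0,\xi)$. The mapping $\Theta(\zeta,y):=(A(\zeta),y)$ is a smooth embedding of $B$. Put $\zeta_t=(t,0)$ in the first case and $\zeta_t=(1,t,0)$ in the second. Then $\bar u(\zeta_t,y)=u(t,y)$, and the compact set
$$C:=\{(\zeta_t,y)\mid\|t\|\le1/3,\ \|y\|\le3/10\}$$
lies in the interior of $B$.

Write $F=(F_1,F_2)$ with $F_2$ taking values in $\R^k$, and let $\Theta_F(\zeta,y):=(F_1(\zeta,y),y)$. If $\varepsilon$ is small, then $\Theta_F$ is an embedding of $B$, and $X:=\Theta_F^{-1}\circ\Theta$ is a $C^D$ mapping from a fixed neighborhood of $C$ into $B$. It tends to the identity in $C^1$ as $\varepsilon\to0$. It preserves the coordinate $y$, and $F_1(X(\zeta,y))=A(\zeta)$. Define
$$V_t(z):=\mu\,F_2\big(X(\zeta_t,z/10)\big)\qquad(\|t\|\le1/3,\ z\in B_3).$$
Conditions \eqref{A} and \eqref{B} are open, so for small $\varepsilon$ they hold with $V_t$ in place of $U_t$. This fixes $\varepsilon$. Moreover, for $x=X(\zeta_t,z/10)$ and $x'=X(\zeta_t,z'/10)$,
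\begin{equation}\label{transfer}
\|V_t(z)-V_t(z')\|=\mu\|F(x)-F(x')\|,\qquad\|x-x'\|\ge\|z-z'\|/10.
\end{equation}

Extend the family to $t\in B^r$ by interpolating linearly along each ray, from $V_{\theta/3}$ to $V_\theta:=\gamma_\theta$. By \eqref{A}, $V_t'\succ0$ on $1\le\|z\|\le3$ for all $t\in B^r$. By \eqref{B}, $V_t'$ is invertible on all of $B_3$ when $\|t\|\ge1/3$.

\emph{Step 2: making the family equal to the identity at infinity.} Let $\chi$ be a smooth function that equals $1$ on $B_2$ and has support in the interior of $B_3$. Let $a$ be smooth and nondecreasing, with $a=0$ on $[0,1]$ and $a=1$ on $[2,\infty)$. For $V:B_3\to\R^k$, put
$$\widehat V(z):=\Lambda^{-1}\chi(z)V(z)+a(\|z\|)z\qquad(z\in\R^k).$$
Here the constant $\Lambda$ exceeds $\max\|(\chi V)'\|$ for $V=\id$ and for every $V=V_t$. For these $V$ we have $\widehat V'\succ0$ on $\|z\|\ge1$. Indeed, for $1\le\|z\|\le2$ the first summand has derivative $\succ0$ and the second has positive semidefinite derivative. For $\|z\|\ge2$ we have $\|\widehat V'-I\|<1$. Also, $\widehat V=V/\Lambda$ on $B_1$, and $\widehat V=\id$ outside $B_3$.

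In particular, $\iota:=\widehat{\id}$ is a smooth diffeomorphism. Since $\gamma_\theta$ preserves $B_1$ and fixes its complement, $\widehat{\gamma_\theta}=\iota\circ\gamma_\theta$. Put $v_t:=\iota^{-1}\circ\widehat{V_t}$. This family is continuous in $C^D$, equals the identity outside $B_3$, and equals $\gamma_t$ for $t\in S^{r-1}$.

An inequality of the form \eqref{fill} holds near every point $(t,z)$. If $\|t\|\ge1/3$ or $\|z\|\ge1$, this is because $v_t'(z)$ is invertible and jointly continuous. Otherwise it follows from \eqref{transfer} and the $D$-regularity of $F$. By compactness, \eqref{fill} holds with uniform constants. Each $v_t$ is then proper and locally injective, hence a homeomorphism. Thus $v$ is a $D$-filling, a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $D\ge1$ and $n\ge5\binom{D+5}{5}$ be integers.

{\rm(a)} There are an admissible pair $(f,g)$ on $\R^n$ of defect five and an $\varepsilon>0$ with the following property. If $\tilde f,\tilde g$ are $C^D$ mappings with
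\begin{equation}\label{near}
\|\tilde f-f\|_{C^1(B_1)}<\varepsilon,\qquad\|\tilde g-g\|_{C^1(B_1)}<\varepsilon,
\end{equation}
then, for every $K$, there is a point of $B_1$ at which $\GVI(\tilde f,\tilde g,K)$ is not $1/D$-stable.

{\rm(b)} There are an odd $d$, an admissible pair of homogeneous polynomial mappings of degree $d$ on $\R^n$, and a neighborhood $\mathcal U$ of it among all pairs of such mappings, with the following property. If $\tilde f,\tilde g$ are polynomial mappings with $(\tilde f^\infty,\tilde g^\infty)\in\mathcal U$, then, for every $K$, the points at which $\GVI(\tilde f,\tilde g,K)$ is not $1/D$-stable form an unbounded set.

For $n\ge43$, one may take $D=\lfloor(24n)^{1/5}\rfloor-3$.
\end{theorem}

\begin{proof}
Let $L=L(5,D)$, so that $25\le L\le n-5$. Choose the even integer $r$ with $r+5\in\{L+1,L+2\}$. Then $r\ge4$ and $r+5\le n-1$. Apply Lemma \ref{poly} to an element of infinite order given by Lemma \ref{wat}(i). By Proposition \ref{nofill}(ii), the resulting $\gamma$ has no $D$-filling. For a given $K$, put $F=E\tilde f+(I-E)\tilde g$ as in Lemma \ref{reduce}(ii). It suffices to find points at which $F$ is not $D$-regular.

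(a) Take $f=g=h$, and take $\varepsilon$ from Proposition \ref{persist}. Since $\|E\|,\|I-E\|\le1$, condition \eqref{near} gives $\|F-h\|_{C^1(B_{1/2})}<2\varepsilon$. The proposition gives the required point.

(b) Construct $h$ on $\R^{n-1}$, and take the pair $(h^\sharp,h^\sharp)$. With $B$ and $\varepsilon$ as in Proposition \ref{persist}, let $\mathcal U$ consist of the pairs whose two members are at $C^1(B)$-distance less than $\varepsilon$ from $h^\sharp$. As $s\to\infty$, the mappings $s^{-d}F(s\,\cdot)$ converge in $C^1(B)$ to $E\tilde f^\infty+(I-E)\tilde g^\infty$. Hence, for every large $s$, $F$ fails to be $D$-regular at a point of $sB$. Such a point has norm at least $s/2$.

The last statement follows from $5\binom{D+5}{5}=(D+1)\cdots(D+5)/24\le(D+3)^5/24$.
\end{proof}

\begin{theorem}\label{four}
For every $n\ge6$ there are an admissible pair $(f,g)$ on $\R^n$ of defect four and an $\varepsilon>0$ with the following property. If $\tilde f,\tilde g$ are $C^1$ and satisfy \eqref{near}, then, for every $K$, $\GVI(\tilde f,\tilde g,K)$ fails to be $1$-stable at some $\bar x\in B_1$. In particular, $(\tilde f,\tilde g)$ is not strongly monotone. If $\tilde f,\tilde g$ are $C^3$, then $\bar x$ can be chosen so that $\alpha$-stability fails there for every $\alpha>1/3$.
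\end{theorem}

\begin{proof}
Repeat the proof of Theorem \ref{main}(a) with $r=2$, $k=4$ and $D=1$, using Lemma \ref{wat}(ii) and Proposition \ref{nofill}(i). We obtain a point $\bar x$ at which $F$ is not $1$-regular, so $F'(\bar x)v=0$ for some $v\ne0$. If $F$ is $C^3$, then $F(\bar x+sv)-F(\bar x-sv)=O(s^3)$, so $F$ is not $\beta$-regular at $\bar x$ for any $\beta<3$. Now apply Lemma \ref{reduce}.
\end{proof}

\begin{remark}
(i) The perturbed pairs need not be monotone, and in Theorem \ref{main}(a) they may be polynomials of any degree. The unstable point and its constant terms depend on the perturbation. We make no claim about constant terms that are fixed in advance.

(ii) The mapping $h^\infty$ is injective, and $\langle h^\infty(x),x\rangle>0$ for $x\ne0$. So $(h,h)$ also meets the Karamardian-type conditions of \cite[Sect.~5]{BHZ} when the recession cone of $K$ is pointed. It meets the exceptional regularity conditions of \cite[Sect.~6]{BHZ} when the dual of that cone is pointed. Theorem \ref{main}(a) therefore limits all three approaches of that paper.
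\end{remark}

\section{Stability derived under a small defect}\label{s5}

We now show that the defect in Theorem \ref{four} cannot be lowered. The singular set of $f+g$ will be removed one cell at a time. A \emph{cell} is a smooth submanifold diffeomorphic to some $\R^s$. Approximation in the \emph{strong} $C^1$ topology on an open set means that the errors in the value and in the derivative can be kept below any prescribed positive continuous function.

\begin{lemma}\label{cell}
Let $\Omega\subseteq\R^n$ be open, let $h:\Omega\to\R^n$ be injective and $C^1$, and let $S$ be a cell that is closed in $\Omega$. Suppose that $h$ is a smooth local diffeomorphism on $\Omega\setminus S$, that $h|_S$ is a smooth immersion, and that $h'|_S$ is smooth with constant nullity $k\ge1$. Suppose also that either $k\le3$, or else $k=n=4$, $S=\{x_0\}$, and
\begin{equation}\label{star}
\nabla\|h(x)-h(x_0)\|^2\notin\{-c(x-x_0)\mid c\ge0\}\quad\text{for all $x\ne x_0$ near $x_0$.}
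\end{equation}
Then $h$ can be approximated in the strong $C^1$ topology by smooth diffeomorphisms $\Omega\to h(\Omega)$.
\end{lemma}

\begin{proof}
By \cite[Chapter 2]{Hi}, it suffices to approximate $h$ by $C^1$ diffeomorphisms onto $h(\Omega)$.

\emph{Step 1: coordinates.} By invariance of domain, $h$ is an open topological embedding, so $h(S)$ is a cell. Vector bundles over a cell are trivial. Hence there are smooth tubular coordinates $(t,w)$ near $h(S)$, with $t=(\sigma,\theta)\in\R^s\times\R^{n-k-s}$ and $w\in\R^k$, in which $h(S)=\{\theta=0,\ w=0\}$ and the image of $h'$ along $S$ is $\{dw=0\}$. Choose also a smooth $\R^k$-valued function $y$ near $S$ that vanishes on $S$ and whose derivative is injective on $\ker h'$.

Then $(t\circ h,y)$ is a $C^1$ chart on a neighborhood of $S$, and it is smooth off $S$. In these coordinates,
$$h(t,y)=(t,u_t(y)),\qquad S=\{\theta=0,\ y=0\},$$
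and the function $u(t,y)=u_t(y)$ vanishes on $S$ together with its full derivative $u'$. All changes below take place in tubes about $S$ that are closed in $\Omega$ and proper over $\sigma$. So errors may be measured in these coordinates, against a given positive continuous function of $\sigma$.

\emph{Step 2: a modification with no control of the derivative.} We claim that for every neighborhood $V$ of $S$ there is a $C^1$ diffeomorphism $\tilde h:\Omega\to h(\Omega)$ that equals $h$ outside $V$ and has the form $(t,\tilde u_t(y))$ in the chart.

For this step, rescale $\theta$ and $y$ by a positive smooth function of $\sigma$ so that $T\times B^k\subseteq V$, where $T=\{t\mid\|\theta\|\le1\}$. Let $A=\{1/2\le\|y\|\le1\}$. Each $u_t$ is a topological embedding of $B^k$ that is smooth and nonsingular off $0$.

The domain $u_t(B_{1/2})$ is a smooth ball. For $k\le3$ this is Lemma \ref{low}. In the other case, take the balls in the $y$-coordinate to be small round balls about $x_0$, and put $\varphi=\|h-h(x_0)\|^2$. By \eqref{star}, the vector field
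$$\nabla\varphi/\|\nabla\varphi\|+(x-x_0)/\|x-x_0\|$$
strictly increases both $\varphi$ and $\|x-x_0\|$. Its flow shows that $B_{1/2}\cap\{\varphi\ge\delta\}$ is a product $\{\varphi=\delta\}\times[0,1]$ for small $\delta>0$. So the image of $B_{1/2}$ is a round ball with a collar attached, hence a smooth ball.

By Lemma \ref{low} and the uniqueness of collars, $u_t|_A$ therefore extends to a smooth embedding of $B^k$. Restriction from smooth embeddings $B^k\to\R^k$ to smooth embeddings $A\to\R^k$ is a locally trivial fibration over its image \cite{Pa}. Its fibers are homeomorphic to $\DD_k$, and so are contractible for $k\le3$. For $k=n=4$, the set $T$ is a point. In both cases we obtain a continuous family of smooth embeddings $v_t:B^k\to\R^k$, $t\in T$, with $v_t(y)=u_t(y)$ whenever $\|y\|\ge1/2$ or $\|\theta\|\ge1/2$.

To make the family smooth in $t$, put $\bar v_t=\sum_i\psi_i(t)v_{t_i}$, where $\{\psi_i\}$ is a smooth partition of unity on $T$ and $t_i\in\operatorname{supp}\psi_i$. Let $\kappa$ be a smooth cutoff that equals $1$ where $\max\{\|\theta\|,\|y\|\}\le2/3$ and $0$ where this maximum is at least $3/4$. Put
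$$\tilde u:=\kappa\bar v+(1-\kappa)u=v+\kappa(\bar v-v).$$
The first expression is smooth. The second shows that, for a sufficiently fine partition, every $\tilde u_t$ is an embedding. It agrees with $u_t$ near $\partial B^k$, and so has the same image. This proves the claim.

\emph{Step 3: making the modification small.} Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For positive smooth functions $\rho_2\le\rho_1$ of $\sigma$, put
$$b(t,w):=\chi(\|\theta\|/\rho_1)\,\chi(\|w\|/\rho_2)\,w.$$
With a constant $C$ that depends only on $\chi$,
$$\|b\|\le\rho_2,\qquad\|\partial_wb\|\le C,\qquad\|\partial_tb\|\le C\Big(\frac{\rho_2(1+\|\rho_1'\|)}{\rho_1}+\|\rho_2'\|\Big).$$
Since $u'=0$ on $S$ and $h^{-1}$ is continuous, we can choose $\rho_1$ so that $u'$ is as small as we wish on $h^{-1}\{\|\theta\|,\|w\|\le\rho_1\}$. Next choose $\rho_2$ small in the strong $C^1$ topology. Such positive functions are obtained by giving small positive weights to a partition of unity. Then $b\circ h$ is as small as we wish in the strong $C^1$ topology.

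Apply Step 2 with $V=h^{-1}\{\|\theta\|<\rho_1/2,\ \|w\|<\rho_2/2\}$. We have $\tilde h(V)=h(V)$, and $b(t,w)=w$ on this set. Hence $\tilde u-b\circ\tilde h=u-b\circ h$ everywhere. For a smooth function $0<\rho_3(\sigma)<1$, let
$$\Phi(t,w):=\big(t,\ w-(1-\rho_3)\,b(t,w)\big).$$
This multiplies $w$ by a positive factor that is nondecreasing in $\|w\|$. Extended by the identity, it is a diffeomorphism of $h(\Omega)$. The second component of the diffeomorphism $\Phi\circ\tilde h$ is
$$u-b\circ h+\rho_3\cdot(b\circ\tilde h).$$
Choosing $\rho_3$ last, and small in the strong $C^1$ topology, completes the proof.
\end{proof}

\begin{proposition}\label{approx}
Let $h$ be a polynomial homeomorphism of $\R^n$. Suppose that $n\le4$, or that $h'$ has nullity at most three everywhere. Then for every $\varepsilon>0$ there is a smooth diffeomorphism $\tilde h$ of $\R^n$ with $\|\tilde h-h\|+\|\tilde h'-h'\|<\varepsilon$ on $\R^n$.
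\end{proposition}

\begin{proof}
The singular set $Z$ of $h$ is a disjoint union of cells $S_1,\dots,S_N$ such that $h'$ has constant rank on $S_i$, $h|_{S_i}$ is an immersion, and $Y_i:=S_{i+1}\cup\dots\cup S_N$ is closed. To see this, stratify $Z$ into semialgebraic cells compatibly with the rank of $h'$ \cite[Sect.~9.1]{BCR}. On a cell $S$ of top dimension, the points where $h|_S$ is not an immersion form a semialgebraic set of lower dimension, by injectivity and the rank theorem. Refine the stratification so that these sets are unions of cells. List the cells of top dimension first, and repeat with the union of the others.

Starting from $h_0=h$, we construct $C^1$ homeomorphisms $h_i$ of $\R^n$ that are smooth local diffeomorphisms off $Y_i$ and have the same values and derivatives as $h$ on $Y_i$. Apply Lemma \ref{cell} to $h_{i-1}$, with $\Omega=\R^n\setminus Y_i$ and $S=S_i$, keeping the error below $\min\{\varepsilon/N,\operatorname{dist}(x,Y_i)^2\}$. Extending the result by $h$ on $Y_i$ gives $h_i$. Then $\tilde h=h_N$ is as required.

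It remains to check \eqref{star} when $n=4$ and $h'=0$ on a cell. Such a cell is a point $x_0$, since $h$ immerses it. Suppose that \eqref{star} fails for $h$. The curve selection lemma \cite{Mi} gives an analytic arc from $x_0$ along which it fails. Near the start of this arc $\|x-x_0\|$ increases, so $\|h-h(x_0)\|^2$ does not increase. This contradicts injectivity. Thus \eqref{star} holds for $h$ on a punctured ball about $x_0$. It is an open condition in the strong $C^1$ topology there. By taking the errors smaller, we preserve it at every step that precedes the removal of $x_0$.
\end{proof}

\begin{theorem}\label{positive}
Let $(f,g)$ be a strictly monotone polynomial pair on $\R^n$. Suppose that its defect is at most three, or that $n\le4$. Then for every closed ball $B$ there are admissible, strongly monotone pairs $(\tilde f,\tilde g)$ arbitrarily close to $(f,g)$ in $C^1(B)$. For these pairs, $\GVI(\tilde f,\tilde g,K)$ is $1$-stable at every point, for every $K$.
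\end{theorem}

\begin{proof}
We use Minty's change of variables \cite{Mn}, $h=f+g$ and $\ell=f-g$, for which
\begin{equation}\label{minty}
\|\Delta h\|^2-\|\Delta\ell\|^2=4\langle\Delta f,\Delta g\rangle.
\end{equation}
The polynomial mapping $h$ is injective, hence bijective \cite{BR}, hence a homeomorphism. The mapping $T:=\ell\circ h^{-1}$ is nonexpansive. Since $\|\ell'v\|\le\|h'v\|$, we have $\ker h'=\ker f'\cap\ker g'$. So Proposition \ref{approx} applies to $h$.

First we smooth $T$. Let $\varrho_\delta$ be a standard mollifier. For almost every $z$, the chain rule gives $T'(z)h'(x_z)=\ell'(x_z)$, where $x_z=h^{-1}(z)$. Therefore
\begin{multline*}
\big((\varrho_\delta*T)\circ h\big)'(x)-\ell'(x)\\
=\int\varrho_\delta(h(x)-z)\big[T'(z)\big(h'(x)-h'(x_z)\big)+\ell'(x_z)-\ell'(x)\big]\,dz.
\end{multline*}
This tends to zero uniformly on $B$ as $\delta\to0$, because $\|T'\|\le1$ and $h^{-1}$ is continuous. For small $\delta$, the smooth mapping $T_\delta:=(1-\delta)\,\varrho_\delta*T$ thus has Lipschitz constant at most $1-\delta$, and $T_\delta\circ h$ is close to $\ell$ in $C^1(B)$. Fix $\delta$. Choose a smooth diffeomorphism $\tilde h$ so close to $h$ that $\tilde\ell:=T_\delta\circ\tilde h$ is also close to $\ell$ in $C^1(B)$. By the disc theorem \cite[Chapter 8]{Hi}, we may alter $\tilde h$ outside $B$ so that it equals an orthogonal map $O$ outside some ball $B_R\supseteq B$.

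Next we return to polynomials. Let $h_1,\ell_1$ be polynomials close to $\tilde h,\tilde\ell$ in $C^1(B_{3R})$, and put
$$h_2(x):=h_1(x)+\big(\|x\|^2/(4R^2)\big)^jOx.$$
Let $\nu=1-\delta/2$. If the approximations are close enough and $j$ is large, there is a $c>0$ with
\begin{equation}\label{dom}
\|\ell_1'(x)v\|\le\nu\|h_2'(x)v\|,\qquad\|h_2'(x)v\|\ge c\|v\|\qquad(x,v\in\R^n).
\end{equation}
On $B_R$ this holds by approximation, since the added term tends to zero in $C^1(B_R)$. For $R\le\|x\|\le3R$ we have $\langle h_2'v,Ov\rangle\ge(1-e)\|v\|^2$ and $\|\ell_1'\|\le1-\delta+e$, where $e$ is the approximation error. For $\|x\|\ge3R$, the derivative of the added term dominates both $h_1'$ and $\ell_1'$.

Take $j$ so large that also $2j+1>\max\{\deg h_1,\deg\ell_1\}$. Then $h_2$ is proper. By \eqref{dom}, it is a diffeomorphism with Lipschitz inverse, and $\ell_1\circ h_2^{-1}$ is a $\nu$-contraction. Put $\tilde f=(h_2+\ell_1)/2$ and $\tilde g=(h_2-\ell_1)/2$. This pair is strongly monotone by \eqref{minty}. The mapping $\tilde g=\frac12(\id-\ell_1\circ h_2^{-1})\circ h_2$ is bijective, and $\tilde f^\infty=\tilde g^\infty$ vanishes only at $0$. So the pair is admissible. The last assertion is Lemma \ref{reduce}(i).
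\end{proof}

\section{Subcases and consequences}\label{s6}

\subsection{Ordinary VIs}

If $g=\id$, the defect is zero, and the regularization promised by Theorem \ref{positive} has the familiar counterpart $f+\varepsilon\,\id$. The phenomenon of Theorem \ref{main} therefore does not occur for monotone VIs. Nor is it caused merely by a high order of vanishing.

\begin{example}
Let $f(x)=g(x)=\|x\|^{2j}x$ with $j\ge1$. This pair is admissible and has defect $n$. By Lemma \ref{reduce}(ii), it is not $\alpha$-stable at $0$ for any $\alpha>1/(2j+1)$. Yet $(f+\varepsilon\,\id,\ g+\varepsilon\,\id)$ is strongly monotone for every $\varepsilon>0$.
\end{example}

\subsection{Complementarity problems}

Taking $K$ to be a cone in Theorem \ref{main} gives generalized polynomial complementarity problems, and the pair in part (b) is given by a single tensor. For such problems, strong monotonicity is often replaced by a uniform $P$-property with a larger exponent (see \cite[Sect.~7]{BHZ}). No fixed exponent suffices, even after perturbation.

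\begin{corollary}
Let $(\tilde f,\tilde g)$ be any perturbed pair as in Theorem \ref{main}{\rm(a)} or {\rm(b)}.

{\rm(i)} There is a point near which neither of the inequalities
$$\max_i\,\Delta\tilde f_i\,\Delta\tilde g_i\ge c\|\Delta x\|^{2D},\qquad\langle\Delta\tilde f,\Delta\tilde g\rangle\ge c\|\Delta x\|^{2D}$$
holds for any $c>0$.

{\rm(ii)} Suppose that $\GVI(\tilde f+p,\tilde g+q,K)$ has a unique solution $x(p,q)$ for all $p,q$. Let $\Pi_K$ be the projection onto $K$, and let
$$\mathcal R(x,p,q):=\tilde g(x)+q-\Pi_K\big(\tilde g(x)+q-\tilde f(x)-p\big)$$
be the natural residual. Then there are $\bar p,\bar q$ such that no bound $\|x-x(p,q)\|\le c\|\mathcal R(x,p,q)\|^{1/D}$ holds for all $(x,p,q)$ near $(x(\bar p,\bar q),\bar p,\bar q)$.
\end{corollary}

\begin{proof}
(i) The proof of Theorem \ref{main} used only that $\|E\|,\|I-E\|\le1$. With $E=I/2$, it gives a point at which $F=(\tilde f+\tilde g)/2$ is not $D$-regular. Both left-hand sides are at most $\|\Delta F\|^2$.

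(ii) If $x'$ is the solution for $(p',q')$, then $\mathcal R(x',p',q')=0$, so $\|\mathcal R(x',p,q)\|\le\|p-p'\|+2\|q-q'\|$. If the bound held near every solution, the problem would be $1/D$-stable at every point.
\end{proof}

\begin{remark}
Part (ii) is compatible with H\"older error bounds such as those of \cite{PN}, whose exponents depend on the dimension. It shows that, for bounds that are locally uniform in the constant terms, this dependence cannot be avoided by passing to a dense set of admissible pairs, or by choosing the lower-order terms.
\end{remark}

\section{Conclusion}\label{s7}

The uniqueness theorems of \cite{BHZ} cover pairs that lie outside the $C^1$ closure of the strongly monotone pairs. No dimension-free H\"older estimate can be added to those theorems, even after a small smooth perturbation of the data. For globally strictly monotone polynomial pairs, defect at most three allows Lipschitz stability to be restored. Defect four can limit the exponent to $1/3$, and defect five can limit it to $O(n^{-1/5})$.

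We have not settled three questions. The first is whether Theorem \ref{positive} holds for all defects when $n=5$, the only dimension left open by Theorems \ref{four} and \ref{positive}. The second is whether defect four can already force the exponent to zero. The third is the true rate in Theorem \ref{main}: we do not claim that $n^{-1/5}$ is optimal.

\begin{thebibliography}{99}\small

\bibitem{BHZ} X. Bai, Z.-H. Huang, M. Zheng, Unique solvability of weakly homogeneous generalized variational inequalities, arXiv preprint, June 2020.

\bibitem{BN} D. Bar-Natan, Lie algebras and the four color theorem, Combinatorica 17 (1997), 43--52.

\bibitem{BR} A. Bia\l ynicki-Birula, M. Rosenlicht, Injective morphisms of real algebraic varieties, Proc. Amer. Math. Soc. 13 (1962), 200--203.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

\bibitem{BW} B. Botvinnik, T. Watanabe, Families of diffeomorphisms and concordances detected by trivalent graphs, J. Topol. 16 (2023); arXiv:2201.11373.

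\bibitem{BL} D. Burghelea, R. Lashof, The homotopy type of the space of diffeomorphisms I, Trans. Amer. Math. Soc. 196 (1974), 1--36.

\bibitem{Ce} J. Cerf, Sur les diff\'eomorphismes de la sph\`ere de dimension trois ($\Gamma_4=0$), Lecture Notes in Math. 53, Springer, 1968.

\bibitem{FP} F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.

\bibitem{GS} M. S. Gowda, D. Sossa, Weakly homogeneous variational inequalities and solvability of nonlinear equations over cones, Math. Program. 177 (2019), 149--171.

\bibitem{Ha} A. Hatcher, A proof of the Smale conjecture, $\mathrm{Diff}(S^3)\simeq O(4)$, Ann. of Math. 117 (1983), 553--607.

\bibitem{Hi} M. W. Hirsch, Differential Topology, Springer, 1976.

\bibitem{Ki} R. C. Kirby, Stable homeomorphisms and the annulus conjecture, Ann. of Math. 89 (1969), 575--582.

\bibitem{KS} R. C. Kirby, L. C. Siebenmann, Foundational Essays on Topological Manifolds, Smoothings, and Triangulations, Princeton University Press, 1977.

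\bibitem{Ku} T.-C. Kuo, On $C^0$-sufficiency of jets of potential functions, Topology 8 (1969), 167--171.

\bibitem{LMT} B. K. Le, Z. Mazgouri, M. Th\'era, Monotonicity of pairs of operators and generalized inertial proximal method, arXiv:2601.12738.

\bibitem{Mi} J. Milnor, Singular Points of Complex Hypersurfaces, Princeton University Press, 1968.

\bibitem{MM} J. Milnor, J. C. Moore, On the structure of Hopf algebras, Ann. of Math. 81 (1965), 211--264.

\bibitem{Mn} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341--346.

\bibitem{Mu} J. Munkres, Obstructions to the smoothing of piecewise-differentiable homeomorphisms, Ann. of Math. 72 (1960), 521--554.

\bibitem{OA} OpenAI, Strong diffeomorphic approximation in three dimensions for $p>2$, preprint, github.com/openai/math, 2026.

\bibitem{Pa} R. S. Palais, Local triviality of the restriction map for embeddings, Comment. Math. Helv. 34 (1960), 305--312.

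\bibitem{PY} J.-S. Pang, J.-C. Yao, On a generalization of a normal map and equation, SIAM J. Control Optim. 33 (1995), 168--184.

\bibitem{PN} T.-S. Pham, C. H. Nguyen, Complementary problems with polynomial data, arXiv:1908.00332.

\bibitem{Sm} S. Smale, Diffeomorphisms of the 2-sphere, Proc. Amer. Math. Soc. 10 (1959), 621--626.

\bibitem{W5} T. Watanabe, On Kontsevich's characteristic classes for higher-dimensional sphere bundles II: higher classes, J. Topol. 2 (2009), 624--660, and its erratum.

\bibitem{W4} T. Watanabe, Some exotic nontrivial elements of the rational homotopy groups of $\mathrm{Diff}(S^4)$, arXiv:1812.02448.

\end{thebibliography}

\end{document}
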